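\documentclass[12pt,reqno]{amsart}
\usepackage[scale=.82]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Studentized second moment estimators]{Optimal Berry--Esseen bounds for studentized second moment estimators of Gaussian processes observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the second moment estimator of the limiting variance of an asymptotically stationary Gaussian process. Es-Sebaiy and Chen bounded its distance to the normal law after division by its asymptotic standard deviation, which is unknown. We construct a normalization from the data alone and prove that it gives a better approximation. With no decay or differentiability condition on the covariance, the total variation error is at most a constant times the third cumulant, and the coverage error of two-sided confidence intervals is at most a constant times the fourth cumulant. For stationary data, no normalization improves the first rate. Under polynomial decay $t^{-\gamma}$, the mesh term of the earlier bounds disappears, and the long memory term $T^{1-2\gamma}$ becomes $T^{3/2-3\gamma}$, or $T^{2-4\gamma}$ for confidence intervals. The results are applied to fractional Ornstein--Uhlenbeck processes.
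\end{abstract}

\maketitle

\section{Introduction}

Quantitative central limit theorems (CLTs) for discretely observed Gaussian processes have received much attention, largely because of their use in Ornstein--Uhlenbeck models; see \cite{DEKN,EC,EV}.

Let $Z=\{Z_t,\,t\ge0\}$ be a continuous centered stationary Gaussian process with covariance $\rho$. Fix $\theta>0$ and put $X_t=Z_t-e^{-\theta t}Z_0$. A process $Y\in\{Z,X\}$ is observed at the times $t_i=i\Delta_n$, $0\le i<n$, and $T_n=n\Delta_n\to\infty$. The second moment estimator (SME) of $\rho(0)$ and its rescaled error are
\[
v_n(Y)=\frac1n\sum_{i=0}^{n-1}Y_{t_i}^2,\qquad V_n(Y)=\sqrt{T_n}\,\bigl(v_n(Y)-\rho(0)\bigr).
\]
Suppose that $\rho$ is continuously differentiable on $[0,\infty)$ and that $|\rho(t)|+|\rho'(t)|=O(t^{-\gamma})$ for some $\gamma>\frac12$. Let $\N$ be standard normal and let $\sigma^2=2\int_\R\rho^2$.\footnote{The constant is printed as $4\int_\R\rho^2$ in \cite{EC}; the proofs there use $4\int_0^\infty\rho^2$.} The main theorem of Es-Sebaiy and Chen \cite[Theorem 3.6]{EC} states that
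\begin{equation}\label{old}
(d_{Kol}+d_W)\Bigl(\frac{V_n(X)}\sigma,\N\Bigr)\le C\psi_n,\qquad
d_{TV}\Bigl(\frac{V_n(X)}\sigma,\N\Bigr)\le C\bigl(T_n^{-1/4}+\psi_n\bigr),
\end{equation}
where $\psi_n=\Delta_n+T_n^{-1/2}+T_n^{1-2\gamma}$. The number $\sigma$ depends on the whole unknown function $\rho$. In this paper we replace it by an explicit statistic $\widehat\sigma_n(Y)$, which uses no knowledge of $\rho$, $\gamma$ or $\theta$, and we study $S_n(Y)=V_n(Y)/\widehat\sigma_n(Y)$.

Our contribution has two parts. (i) We construct an estimator of the finite sample variance of the SME which is exactly unbiased for every stationary Gaussian process, and whose fluctuations are controlled with absolute constants (Lemmas \ref{unbiased} and \ref{theta}). The bias is the main difficulty. Lags comparable to $T_n$ can contribute $T_n^{1-2\gamma}$ to the variance, so they cannot be discarded if one wants to improve on \eqref{old}.

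(ii) Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of the standardized $v_n(Z)$. With no further assumption on $\rho$, Theorem \ref{main} gives
\[
d_{TV}(S_n(Y),\N)\le C\kappa_3,\qquad
\sup_{z\ge0}\bigl|\PP(|S_n(Y)|\le z)-\PP(|\N|\le z)\bigr|\le C\kappa_4 .
\]
For $Y=Z$ the constant is absolute. Moreover, whenever the CLT holds, no positive normalization of $V_n(Z)$ has a Kolmogorov error of smaller order than $\kappa_3$, even one that uses $\rho$. If $|\rho(t)|=O(t^{-\gamma})$ with $\gamma>\frac12$, then all three distances are $O(\eta_n)$ and the two-sided error is $O(\zeta_n)$, where
\begin{equation}\label{rates}
\eta_n=\begin{cases}T_n^{-1/2}&\gamma>\frac23,\\ T_n^{-1/2}\log T_n&\gamma=\frac23,\\ T_n^{3/2-3\gamma}&\gamma<\frac23,\end{cases}
\qquad
\zeta_n=\begin{cases}T_n^{-1}&\gamma>\frac34,\\ T_n^{-1}\log T_n&\gamma=\frac34,\\ T_n^{2-4\gamma}&\gamma<\frac34.\end{cases}
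\end{equation}
The same statistic also works at $\gamma=\frac12$, where $\sigma$ may be infinite.

The closest earlier results fall into three groups.
\begin{itemize}
\item \emph{Normalization by the limiting variance.} Besides \cite{EC}, high frequency bounds appear in \cite{DEKN} and, for Vasicek type models, in \cite{D}. For the continuously observed fractional Ornstein--Uhlenbeck (fOU) process, the expansion of Tudor and Yoshida \cite{TY} contains a term of order $T^{4H-3}=T^{1-2\gamma}$.
\item \emph{Normalization by the exact variance.} The optimal fourth moment theorem of Nourdin and Peccati \cite{NP15} and the third moment theorem of Neufcourt and Viens \cite{NV} give the rate $\kappa_3$ for stationary sequences. Edgeworth expansions for Gaussian polynomials are proved in \cite{MPS,M}. Applied to the SME, these results require its variance to be known. We reach the rate $\kappa_3$ without this knowledge.
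\item \emph{Normalization from the data.} Studentized means of weakly dependent sequences are treated with lag window estimators in \cite{GK,VR,L,J}; in particular, Jirak \cite{J} obtains optimal rates in that setting. For Gaussian series, the classical estimator of $\sigma^2$ is the integrated squared periodogram \cite{T,DC}, which is biased. The first term of our estimator is of this type. The cancellation of the first Edgeworth term in two-sided intervals is also classical \cite{H}. We know of no earlier studentized bound for the SME that covers long memory with unknown covariance.
\end{itemize}

Section \ref{s2} collects the tools. Section \ref{s3} defines $\widehat\sigma_n$ and proves the main results. Section \ref{s4} treats the fOU processes of the first and second kind.

\section{Elements of Gaussian analysis and Stein's method}\label{s2}

We refer to \cite{NPbook} for the Gaussian facts below. All our statistics are functions of a standard Gaussian vector $x\in\R^n$. An even polynomial of degree at most four has a chaos expansion
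\begin{equation}\label{chaos}
Q=\E Q+I_2(g_2)+I_4(g_4),\qquad \Var Q=2\|g_2\|^2+24\|g_4\|^2,
\end{equation}
with symmetric tensors $g_2,g_4$. By hypercontractivity, $\|Q\|_p\le C_{p,d}\|Q\|_2$ for polynomials of degree at most $d$, uniformly in $n$. We use this and Wick's formula freely. Joint cumulants are denoted by $\kappa(\cdot,\dots,\cdot)$ and Hermite polynomials by $H_k$.

The distances $d_{TV}$, $d_{Kol}$ and $d_W$ between $F$ and $G$ are the suprema of $|\E h(F)-\E h(G)|$ over indicators of Borel sets, indicators of half-lines, and $1$-Lipschitz functions, respectively. Call $h$ a \emph{test function} if it is continuous with $|h|\le1$, or if it is $1$-Lipschitz. Stein's equation
\[
f'(y)-yf(y)=h(y)-\E h(\N)
\]
then has a $C^1$ solution $f=\St h$ with $\|f\|_\infty+\|f'\|_\infty$ bounded by an absolute constant \cite[Lemma 2.4]{CGS}. Gaussian integration by parts gives
\begin{equation}\label{herm}
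\E[(fH_k)(\N)]=-\frac{\E[(hH_{k+1})(\N)]}{k+1},\qquad \E[(f'H_k)(\N)]=\E[(fH_{k+1})(\N)].
\end{equation}

A family $(\phi_l)$ in $\mathbb C^n$ is \emph{Bessel} if $\sum_l|\langle y,\phi_l\rangle|^2\le|y|^2$ for all $y$. This forces $|\phi_l|\le1$. Write $A_E$ for the principal submatrix of $A$ indexed by $E$. If $A$ is positive semidefinite, $p\ge1$, $(\phi_l)$ is Bessel and the sets $E_a$ are disjoint, then
\begin{equation}\label{jensen}
\sum_l\langle\phi_l,A\phi_l\rangle^p\le\tr A^p,\qquad \sum_a\tr(A_{E_a})^p\le\tr A^p .
\end{equation}
The first bound is Jensen's inequality in an eigenbasis of $A$. The second follows by applying the first to the eigenvectors of the blocks.

The letters $c,C$ stand for positive constants that do not depend on $n$.

\section{Main results}\label{s3}

From now on we assume only that $\rho$ is continuous, $\rho(0)>0$ and $\Delta_n\le1$. Fix $t_*>0$ such that $\rho\ge\rho(0)/2$ on $[0,t_*]$. Write $\bZ=(Z_{t_i})_{0\le i<n}$, and define $\bX$ and $\mathbf Y$ likewise. Let $r(k)=\rho(k\Delta_n)$, and let $R=(r(i-j))_{0\le i,j<n}$ be the covariance matrix of $\bZ$. Then
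\[
\sigma_n^2:=\Var V_n(Z)=\frac{2\Delta_n}{n}\tr R^2,\qquad \tr R^2=\sum_{|k|<n}(n-|k|)\,r(k)^2 .
\]
We realize $\bZ=R^{1/2}x$ and set $M=R/\sqrt{2\tr R^2}$. Thus $V_n(Z)/\sigma_n=\langle x,Mx\rangle-\tr M$, and the third and fourth cumulants of this variable are
\[
\kappa_3=8\tr M^3,\qquad \kappa_4=48\tr M^4 .
\]

\begin{lemma}\label{elem}
We have
\[
\frac{2\sigma_n}{\rho(0)\sqrt{T_n}}\le\kappa_3\le2^{3/2},\qquad \tfrac32\kappa_3^2\le\kappa_4\le3\kappa_3^{4/3}.
\]
If $T_n\ge2t_*$, then $\sigma_n^2\ge t_*\rho(0)^2/4$, and hence $\kappa_3^2\ge t_*/T_n$.
\end{lemma}

\begin{proof}
The matrix $M$ is positive semidefinite, with $\tr M^2=\frac12$ and $\tr M=\rho(0)\sqrt{T_n}/\sigma_n$. The displayed bounds follow from $(\tr M^p)^2\le\tr M^{p-1}\tr M^{p+1}$ and from the fact that $(\tr M^p)^{1/p}$ is nonincreasing in $p$. For the last claim, each lag $0\le k\le t_*/\Delta_n$ contributes at least $\Delta_n\rho(0)^2/4$ to $\sigma_n^2$.
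\end{proof}

Throughout, $n$ is so large that $T_n\ge2t_*$ and $T_n\sigma_n^2\ge2$.

We now construct the variance estimator. The first step is to split the weight $(n-|k|)_+$ according to the room left in the sample at lag $k$. Put $\ell_0=n$ and $\ell_{j+1}=\lfloor2\ell_j/3\rfloor$, stopping at the first $J$ with $\ell_J=0$. Let $k_{\pm j}=\pm(n-\ell_j)$. For $|j|<J$, let $\chi_j$ be the piecewise linear hat function that equals $1$ at $k_j$ and vanishes outside $(k_{j-1},k_{j+1})$. Since $(n-|k|)_+$ is linear between the nodes,
\begin{equation}\label{hats}
(n-|k|)_+=\sum_{|j|<J}\ell_{|j|}\,\chi_j(k).
\end{equation}
For $0\le j<J$, the two gaps adjacent to $k_j$ have lengths in $[\ell_j/3,2\ell_j]$.

Let $m_j=\lfloor(\ell_j-1)/15\rfloor$, and let $p_j$ be the law of the sum of two independent uniform variables on $\{0,\dots,m_j\}$. Put $s_0=m_0+k_1-1$ and $s_j=m_j$ for $j\ge1$. Denote by $\operatorname{Av}_j$ the average over integers $s,u,v,w$ such that $s-s_j,u,v,w$ are independent with law $p_j$. This is a finite deterministic sum. For $y=(y_0,\dots,y_{n-1})$, define
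\[
P_s(a,b,c)=y_s\,y_{s+a+b}\,y_{s+b+c}\,y_{s+c+a},
\]
which is symmetric in $a,b,c$, and
\begin{equation}\label{thetaj}
\Theta_j(y)=\ell_j\sum_k\chi_j(k)\operatorname{Av}_j\Bigl[P_s(k,0,u)-\tfrac12P_s(k,u,v)-\tfrac12P_s(0,u,v)+\tfrac13P_s(u,v,w)\Bigr].
\end{equation}
Finally, let $\Theta=\Theta_0+2\sum_{1\le j<J}\Theta_j$ and
\begin{equation}\label{defS}
\widehat\sigma_n^2(Y)=\max\Bigl\{\frac{2\Delta_n}{n}\,\Theta(\mathbf Y),\ \frac1{T_n}\Bigr\},\qquad S_n(Y)=\frac{V_n(Y)}{\widehat\sigma_n(Y)} .
\end{equation}

\begin{lemma}\label{unbiased}
All indices of $y$ used in $\Theta_j$ lie in $[m_j,n-1]$. Moreover, $\E\Theta(\bZ)=\tr R^2$.
\end{lemma}

\begin{proof}
The indices lie between $s_j+\min(k,0)$ and $s_j+\max(k+4m_j,6m_j)$. For $j\ge1$ we have $1\le k\le n-1-\ell_{j+1}$, $5m_j\le\ell_{j+1}$ and $7m_j\le n-1$. For $j=0$ we have $|k|\le k_1-1\le(n-1)/3$ and $m_0\le(n-1)/15$. This proves the first claim.

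Put $\lambda(a,b)=r(a+b)r(a-b)$, a symmetric function. For $y=\bZ$, Wick's formula takes the additive form
\[
\E P_s(a,b,c)=\lambda(a,b)+\lambda(b,c)+\lambda(c,a),
\]
which can be inverted as in Hoeffding's decomposition. Let $\lambda_1(a)=\operatorname{Av}_j\lambda(a,u)$ and $\lambda_0=\operatorname{Av}_j\lambda(u,v)$. The averaged bracket in \eqref{thetaj} has expectation
\[
\bigl[\lambda(k,0)+\lambda_1(k)+\lambda_1(0)\bigr]-\tfrac12\bigl[2\lambda_1(k)+\lambda_0\bigr]-\tfrac12\bigl[2\lambda_1(0)+\lambda_0\bigr]+\lambda_0=r(k)^2 .
\]
Now use \eqref{hats} and the evenness of $r$.
\end{proof}

\subsection{Berry--Esseen bounds for the studentized estimator of $\E(Z_0^2)$}

We first bound the cumulants of $\Theta(\bZ)$ by traces of powers of $R$. The constants in the next three lemmas are absolute. Let $\widetilde R=(r(i-j))_{0\le i,j<2n}$.

\begin{lemma}\label{toep}
Let $p\ge1$, and let $E\subset\{0,\dots,n-1\}$ be an interval with $L$ elements. Then
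\[
\tr\widetilde R^p\le2^p\tr R^p,\qquad \tr(R_E)^p\le\frac{2L}n\tr R^p,\qquad \tr\bigl((R^2)_E\bigr)^2\le\frac{16L}n\tr R^4 .
\]
\end{lemma}

\begin{proof}
Let $\Pi_1,\Pi_2$ be the projections on the first and last $n$ coordinates. Then $\widetilde R$ is the sum of the two matrices $\widetilde R^{1/2}\Pi_i\widetilde R^{1/2}$, and each has the same nonzero eigenvalues as $R$. The triangle inequality for Schatten norms gives the first bound. The second follows from \eqref{jensen}, since $R$ has $\lfloor n/L\rfloor\ge n/(2L)$ disjoint diagonal blocks equal to $R_E$.

For $0\le a\le n$, let $\Pi$ be the projection on the coordinates in $[a,a+n)$. In the order of quadratic forms,
\[
(\widetilde R^2)_{E+a}\ge(\widetilde R\,\Pi\widetilde R)_{E+a}=(R^2)_E .
\]
The choices $a=0,L,2L,\dots$ give at least $n/L$ disjoint translates. By \eqref{jensen}, $\frac nL\tr((R^2)_E)^2\le\tr\widetilde R^4\le16\tr R^4$.
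\end{proof}

For $\phi\in\mathbb C^n$, write $\bZ(\phi)=\sum_i\phi(i)Z_{t_i}$. A \emph{diagonal form of width $L$} is a variable
\[
Q=\sum_l\bZ(\phi_l^1)\,\bZ(\phi_l^2)\,\bZ(\phi_l^3)\,\bZ(\phi_l^4),
\]
where, for each $a$, the family $(\phi_l^a)_l$ is Bessel and is supported in one interval $E_a$ with at most $L$ elements.

\begin{lemma}\label{diag}
Let $Q$ be a diagonal form of width $L\le n$, and let $G=|\bZ|^2$. Then
\begin{gather*}
\E|Q-\E Q|^2\le C\,\frac Ln\tr R^4,\\
|\kappa(Q,G)|\le C\Bigl(\frac Ln\Bigr)^{1/3}\tr R^3,\qquad
|\kappa(Q,G,G)|\le C\Bigl(\frac Ln\Bigr)^{1/4}\tr R^4 .
\end{gather*}
\end{lemma}

\begin{proof}
Put $d_{q,l}=\max_a\langle\phi_l^a,R^q\phi_l^a\rangle$. By \eqref{jensen} and Lemma \ref{toep}, for $p\ge1$,
\begin{equation}\label{dsum}
\sum_ld_{q,l}^p\le4\tr R^{qp},\qquad \sum_ld_{1,l}^p\le\frac{8L}n\tr R^p,\qquad \sum_ld_{2,l}^2\le\frac{64L}n\tr R^4 .
\end{equation}
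Let $c_{ll'}=\max_{a,b}|\langle\phi_l^a,R\phi_{l'}^b\rangle|$. The Bessel property gives $\sum_{l'}c_{ll'}^2\le16d_{2,l}$. Expand the covariance of the $l$th and $l'$th summands of $Q$ by Wick's formula. Every pairing that occurs has at least two edges joining the two summands. These contribute at most $c_{ll'}^2$, and the other two edges contribute at most $d_{1,l}d_{1,l'}$. Since $c_{ll'}$ is symmetric and $d_{1,l}^2\le d_{2,l}$,
\[
\E|Q-\E Q|^2\le C\sum_{l,l'}d_{1,l}d_{1,l'}c_{ll'}^2\le C\sum_{l,l'}d_{1,l}^2c_{ll'}^2\le C\sum_ld_{2,l}^2 .
\]
This proves the first bound.

The cumulants $\kappa(Q,G)$ and $\kappa(Q,G,G)$ are the first two derivatives at $z=0$ of $\E[Qe^{zG}]/\E e^{zG}$. Under this change of measure, $\bZ$ is centered Gaussian with covariance
\[
R(I-2zR)^{-1}=R+2zR^2+4z^2R^3+\cdots.
\]
Wick's formula and the Cauchy--Schwarz inequality therefore yield
\[
|\kappa(Q,G)|\le C\sum_ld_{1,l}d_{2,l},\qquad |\kappa(Q,G,G)|\le C\sum_l\bigl(d_{1,l}d_{3,l}+d_{2,l}^2\bigr).
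\]
Apply H\"older's inequality with exponents $(3,\frac32)$ and $(4,\frac43)$, and then \eqref{dsum}.
\end{proof}

\begin{lemma}\label{theta}
Let $F=V_n(Z)/\sigma_n$ and $U_0=\Theta(\bZ)/\tr R^2-1$. Then
\[
\E U_0=0,\qquad |\E[FU_0]|\le C\kappa_3,\qquad \E U_0^2+|\E[F^2U_0]|\le C\kappa_4 .
\]
\end{lemma}

\begin{proof}
We claim that $\Theta_j(\bZ)$ is a mixture of diagonal forms of width $\min(C\ell_j,n)$, with respect to a complex measure of total mass at most $C$. Since $\ell_j\le(2/3)^jn$, the bounds of Lemma \ref{diag} can then be summed over $j$, using Minkowski's inequality for the variance. This gives
\[
\Var\Theta(\bZ)+|\kappa(\Theta(\bZ),G,G)|\le C\tr R^4,\qquad |\kappa(\Theta(\bZ),G)|\le C\tr R^3 .
\]
Together with Lemma \ref{unbiased}, these are the desired estimates.

To prove the claim, fix $j$ and write $\ell=\ell_j$ and $e(\xi)=e^{2\pi\mathrm i\xi}$. A finitely supported function $a$ on $\mathbb Z$ is a mixture of the characters $k\mapsto e(\xi k)$, with total mass $\|a\|_A=\int_{-1/2}^{1/2}|\widehat a(\xi)|\,d\xi$. This norm is unchanged by translation. It is also unchanged when $a$ is replaced by $a^*$, where $a^*(2k)=a(k)$ and $a^*(2k+1)=0$. Parseval's identity gives $\|p_j\|_A=(m_j+1)^{-1}\le15/\ell$. Two summations by parts give $|\widehat\chi_j(\xi)|\le C\min(\ell,\ell^{-1}\xi^{-2})$, so $\|\chi_j\|_A\le C$. Also, $\sum_k\chi_j(k)\le C\ell$.

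Consequently, up to a factor of modulus at most $C\ell^2$, each of the four terms of \eqref{thetaj} has one of the forms
\[
\Sigma_3=\sum_{s,k,u}a_0(s)a_1(k)a_2(u)P_s(k,0,u),\qquad
\Sigma_4=\sum_{s,k,u,v}a_0(s)a_1(k)a_2(u)a_3(v)P_s(k,u,v).
\]
Here each $a_i$ is $\chi_j/\ell$ or a translate of $p_j$, so $\|a_i\|_A\le C/\ell$. In either sum, the four indices $i_1,\dots,i_4$ of $P_s$ range in intervals $E_1,\dots,E_4\subset\{0,\dots,n-1\}$ with $K:=\sum_b|E_b|\le C\ell$.

In $\Sigma_3$, the coefficient of $(i_1,\dots,i_4)\in E_1\times\dots\times E_4$ is
\[
a_0(i_1)\,a_1(i_2-i_1)\,a_2(i_3-i_1)\cdot\frac1K\sum_{l=0}^{K-1}e\bigl(l(i_1-i_2-i_3+i_4)/K\bigr).
\]
Indeed, $i_1-i_2-i_3+i_4$ vanishes somewhere on this box, so its modulus is less than $K$ throughout. The last factor is thus the indicator that it vanishes. Expand $a_0,a_1,a_2$ in characters. Then $\Sigma_3$ becomes a mixture, of total mass at most $CK\ell^{-3}\le C\ell^{-2}$, of forms with
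\[
\phi_l^b(i)=K^{-1/2}\,\mathbf 1_{E_b}(i)\,e(\xi_bi\pm li/K),\qquad 0\le l<K .
\]
These families are Bessel because $|E_b|\le K$.

In $\Sigma_4$, the coefficient is
\[
a_0(i_1)\,a_1^*(i_2+i_4-i_3-i_1)\,a_2^*(i_2+i_3-i_4-i_1)\,a_3^*(i_3+i_4-i_2-i_1).
\]
Expanding in characters, we obtain a mixture of total mass at most $CK^2\ell^{-4}\le C\ell^{-2}$. Its forms have a single summand, with $\phi^b(i)=K^{-1/2}\mathbf 1_{E_b}(i)e(\xi_bi)$. The claim follows.
\end{proof}

The next lemma converts these estimates into an Edgeworth expansion. Its proof iterates Stein's equation, a device we take from \cite{NP15}. For a $C^1$ function $Q$ of $x$, put $\partial Q=\langle Mx,\nabla Q\rangle$.

\begin{lemma}\label{edge}
Let $F=\langle x,Mx\rangle-\tr M$. Let $B$ and $U$ be even polynomials of degrees at most $2$ and $4$, and suppose that
\begin{equation}\label{hyp}
\tr M^4+\E B^2+|\E[FB]|+\E U^2+|\E U|+|\E[F^2U]|\le\varepsilon^2\le\varepsilon_0^2 .
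\end{equation}
Let $S=F+B-\frac12FU+\Xi$, where $\Xi$ is $C^1$ with polynomially bounded gradient and $\|\Xi\|_2+\|\partial\Xi\|_2\le\delta$. Put
\[
\tau=\E[FU],\qquad \alpha=\E B-\frac\tau2,\qquad \beta=\frac{\kappa_3}6-\frac\tau2 .
\]
Then, for every test function $h$,
\[
\bigl|\E h(S)-\E\bigl[h(\N)\bigl(1+\alpha H_1(\N)+\beta H_3(\N)\bigr)\bigr]\bigr|\le C(\varepsilon^2+\delta),
\]
where $C$ depends only on $\varepsilon_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the operator $\partial$.} Gaussian integration by parts gives $\E[FQ]=\E[\partial Q]$. Moreover, $\partial F=1+A$, where $A=2I_2(M^2)$ and $\|A\|_2\le C\varepsilon$. In coordinates where $M$ is diagonal with entries $\nu_i$,
\[
\partial=\sum_i\nu_i(x_i-\partial_i)\partial_i+\sum_i\nu_i\partial_i^2 .
\]
Restrict to polynomials of degree at most $6$. The first operator is diagonal in the Hermite basis and has $L^2$ norm at most $6\max_i|\nu_i|\le6\sqrt\varepsilon$. The second is contraction with $M$. It is bounded, since $\tr M^2=\frac12$, and it lowers the degree by two. A nonzero product of five such operators contains the first at least twice. Hence
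\begin{equation}\label{nil}
\|\partial Q\|_2\le C\|Q\|_2,\qquad \|\partial^5Q\|_2\le C\varepsilon\|Q\|_2\qquad(\deg Q\le6).
\end{equation}
Put $W=B-\frac12FU$. Then $\|W\|_2+\|\partial W\|_2\le C\varepsilon$, and so $\|S-F\|_2+\|\partial S-1\|_2\le C(\varepsilon+\delta)$.

\emph{Step 2: iteration.} If $f\in C^1$ and $f,f'$ are bounded, integration by parts gives
\begin{equation}\label{ibp}
\E[(f'(S)-Sf(S))Q]=-\E[f(S)\partial Q]-\E\bigl[Q\bigl(f'(S)(\partial S-1)+f(S)(S-F)\bigr)\bigr].
\end{equation}
Let $g$ be continuous with $|g|\le C$, and let $\deg Q\le6$. Taking $f=\St g$, we get
\[
\E[g(S)Q]=\E g(\N)\,\E Q-\E[(\St g)(S)\,\partial Q]+O\bigl((\varepsilon+\delta)\|Q\|_2\bigr).
\]
Apply this five times, and write $\mu_k(Q)=\E[\partial^kQ]$. By \eqref{herm}, $(-1)^k\E[(\St^kg)(\N)]=\E[(gH_k)(\N)]/k!$. In view of \eqref{nil},
\begin{equation}\label{cond}
\E[g(S)Q]=\sum_{k=0}^4\frac{\mu_k(Q)}{k!}\,\E[(gH_k)(\N)]+O\bigl((\varepsilon+\delta)\|Q\|_2\bigr).
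\end{equation}

\emph{Step 3: the coefficients.} For $Q$ as in \eqref{chaos}, $\mu_k(Q)$ is the $k$th derivative at $z=0$ of
\[
\E Q(e^{zM}x)=\E Q+\langle g_2,\Lambda_z\rangle+3\langle g_4,\Lambda_z\otimes\Lambda_z\rangle,\qquad \Lambda_z=e^{2zM}-I .
\]
For $p\ge2$, the Hilbert--Schmidt norm of $M^p$ is at most $\varepsilon$. Hence $\mu_k(Q)=O(\varepsilon\|Q\|_2)$ when $\frac12\deg Q<k\le6$. The remaining coefficients of $A$, $B$ and $U$ are their means, together with
\[
\mu_1(A)=\frac{\kappa_3}2,\quad \mu_1(B)=\E[FB],\quad \mu_1(U)=\tau,\quad \mu_2(U)=\E[F^2U]-\E U-\E[AU].
\]
In particular, $\mu_1(B)$, $\mu_0(U)$ and $\mu_2(U)$ are $O(\varepsilon^2)$. By Leibniz' rule and $\partial F=1+A$,
\[
\mu_k(FU)=\mu_{k+1}(U)+k\mu_{k-1}(U)+O(\varepsilon^2),\qquad 0\le k\le5 .
\]
Thus, up to $O(\varepsilon^2)$, the only nonzero numbers among $\mu_k(A),\mu_k(W)$, $k\le5$, are
\[
\mu_1(A)=\kappa_3/2,\qquad \mu_0(W)=\alpha,\qquad \mu_2(W)=-\tau .
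\]

\emph{Step 4: conclusion.} Use \eqref{ibp} with $f=\St h$ and $Q=1$, and then \eqref{cond} with $g=f'$ and $g=f$:
\begin{align*}
\E h(S)-\E h(\N)&=-\E[f'(S)(A+\partial W)]-\E[f(S)W]+O(\delta)\\
&=-\Bigl(\frac{\kappa_3}2-\tau\Bigr)\E[(f'H_1)(\N)]-\alpha\,\E f(\N)+\frac\tau2\,\E[(fH_2)(\N)]+O(\varepsilon^2+\delta).
\end{align*}
By \eqref{herm}, the main terms equal $\alpha\E[(hH_1)(\N)]+\beta\E[(hH_3)(\N)]$.
\end{proof}

We can now prove the main theorem. The coverage error of the intervals $v_n(Y)\pm z\widehat\sigma_n(Y)/\sqrt{T_n}$ for $\rho(0)$ is
\[
\mathcal E_n(Y)=\sup_{z\ge0}\bigl|\PP(|S_n(Y)|\le z)-\PP(|\N|\le z)\bigr| .
\]

\begin{theorem}\label{main}
Let $Y\in\{Z,X\}$. The constant $C$ below is absolute if $Y=Z$, and depends only on $\theta$ and $t_*$ if $Y=X$.
\begin{enumerate}
\item[(i)] There are numbers $\alpha_n,\beta_n$ with $|\alpha_n|+|\beta_n|\le C\kappa_3$ such that, for every Borel set $D$,
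\[
\bigl|\PP(S_n(Y)\in D)-\E\bigl[\mathbf 1_D(\N)\bigl(1+\alpha_nH_1(\N)+\beta_nH_3(\N)\bigr)\bigr]\bigr|\le C\kappa_4 .
\]
\item[(ii)] We have
\[
d_{Kol}(S_n(Y),\N)\le d_{TV}(S_n(Y),\N)\le C\kappa_3,\qquad \mathcal E_n(Y)\le C\kappa_4 .
\]
If $\kappa_4=O(T_n^{-a})$ for some $a>0$, then also $d_W(S_n(Y),\N)=O(\kappa_3)$.
\item[(iii)] Suppose that $\kappa_3\to0$. If $Y=X$, suppose also that $\sqrt{T_n}\,\kappa_3\to\infty$. Then, for any positive random variables $\varsigma_n$,
\[
d_{Kol}\Bigl(\frac{V_n(Y)}{\varsigma_n},\N\Bigr)\ge(1+o(1))\frac{\kappa_3}{6\sqrt{2\pi}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ and $U_0$ be as in Lemma \ref{theta}, and put
\[
B=\frac{|\mathbf Y|^2-|\bZ|^2}{\sqrt{2\tr R^2}},\qquad U=\frac{\Theta(\mathbf Y)}{\tr R^2}-1 .
\]
Then $V_n(Y)/\sigma_n=F+B$. We first check that \eqref{hyp} holds with $\varepsilon^2=C\kappa_4$, and that $|\E B|+|\E[FU]|\le C\kappa_3$. For $Y=Z$ this is Lemma \ref{theta}.

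For $Y=X$, write $e_i=e^{-\theta t_i}$. Then $\sum_ie_i\le C/\Delta_n$ and
\[
|\bX|^2-|\bZ|^2=\sum_i\bigl(e_i^2Z_0^2-2e_iZ_0Z_{t_i}\bigr).
\]
By Lemma \ref{elem}, $2\Delta_n^2\tr R^2=T_n\sigma_n^2\ge cT_n\rho(0)^2$. Therefore $\E B^2\le C/T_n$. Next, $\kappa(|\bZ|^2,Z_0Z_{t_i})=2(R^2)_{0i}$, and Lemma \ref{toep} gives
\[
|(R^2)_{0i}|\le\sum_{|k|<n}r(k)^2\le\frac1n\tr\widetilde R^2\le\frac4n\tr R^2 .
\]
Hence $|\E[FB]|\le C/T_n$. Finally, $\Theta_j$ uses only indices that are at least $m_j\ge\ell_j/15-1$, and its coefficients have total mass at most $C\ell_j^2$. By H\"older's inequality and $\ell_{j+1}\le\frac23\ell_j$,
\[
\|\Theta(\bX)-\Theta(\bZ)\|_2\le C\rho(0)^2\sum_j\ell_j^2e^{-\theta\Delta_n\ell_j/15}\le C\rho(0)^2\Delta_n^{-2}.
\]
Thus $\|U-U_0\|_2\le C/T_n$. Since $T_n^{-1}\le C\kappa_3^2\le C\kappa_4$, the required bounds follow from Lemma \ref{theta}.

Fix a bounded $C^2$ function $\omega$, with bounded derivatives, that equals $(1+u)^{-1/2}$ for $|u|\le\frac12$. Let $S=(F+B)\omega(U)$. This has the form required in Lemma \ref{edge}, with
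\begin{align*}
\Xi&=F\bigl(\omega(U)-1+\tfrac12U\bigr)+B(\omega(U)-1),\\
\partial\Xi&=\bigl(\omega(U)-1+\tfrac12U\bigr)\partial F+F\bigl(\omega'(U)+\tfrac12\bigr)\partial U+(\omega(U)-1)\partial B+B\omega'(U)\partial U .
\end{align*}
Taylor's formula, \eqref{nil} and hypercontractivity allow us to take $\delta=C\kappa_4$. Because $T_n\sigma_n^2\ge2$, we have $S_n(Y)=S$ on $\{|U|\le\frac12\}$. For every $p\ge1$,
\begin{equation}\label{bad}
\PP(|U|>\tfrac12)\le C_p\kappa_4^p .
\end{equation}
The total variation norm of a finite signed measure is determined by bounded continuous functions. So Lemma \ref{edge} and \eqref{bad} prove (i), with $\alpha_n=\alpha$ and $\beta_n=\beta$.

The total variation bound in (ii) follows because $\kappa_4\le C\kappa_3$. The bound on $\mathcal E_n$ follows because $H_1$ and $H_3$ are odd. Lemma \ref{edge} also gives $d_W(S,\N)\le C\kappa_3$. Since $|S_n(Y)|\le\sigma_n\sqrt{T_n}\,|F+B|$ and $\sigma_n^2\le2T_n\rho(0)^2$, estimate \eqref{bad} implies $\E|S_n(Y)-S|=O(T_n\kappa_4^p)$ for every $p$. Taking $p=1+1/a$ completes the proof of (ii).

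For (iii), the variables $V_n(Y)/\varsigma_n$ and $S_n(Y)$ have the same sign. Part (i) with $D=(-\infty,0]$ gives
\[
\PP\Bigl(\frac{V_n(Y)}{\varsigma_n}\le0\Bigr)-\frac12=\frac{\beta_n-\alpha_n}{\sqrt{2\pi}}+O(\kappa_4)=\frac{\kappa_3/6-\E B}{\sqrt{2\pi}}+O(\kappa_3^{4/3}).
\]
Here $\E B=0$ if $Y=Z$, and $\E B=O(T_n^{-1/2})=o(\kappa_3)$ if $Y=X$.
\end{proof}

\begin{corollary}\label{decay}
Let $Y\in\{Z,X\}$.
\begin{enumerate}
\item[(a)] If $|\rho(t)|=O(t^{-\gamma})$ with $\gamma>\frac12$, then, in the notation \eqref{rates},
\[
(d_{TV}+d_{Kol}+d_W)(S_n(Y),\N)=O(\eta_n),\qquad \mathcal E_n(Y)=O(\zeta_n).
\]
If moreover $\gamma<\frac23$ and $\liminf_{t\to\infty}t^\gamma\rho(t)>0$, then no positive normalization of $V_n(Y)$ has Kolmogorov error $o(\eta_n)$.
\item[(b)] If $\rho(t)\sim ct^{-1/2}$ with $c>0$, then
\[
d_{TV}(S_n(Y),\N)=O\bigl((\log T_n)^{-3/2}\bigr),\qquad \mathcal E_n(Y)=O\bigl((\log T_n)^{-2}\bigr).
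\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we may assume $\gamma<1$; in (b) put $\gamma=\frac12$. Let $t=|t_i-t_j|$. Comparing the sum with an integral,
\[
\Delta_n|(R^2)_{ij}|\le C\int_{-T_n}^{T_n}\frac{dy}{(1+|y|)^\gamma(1+|t-y|)^\gamma}\le
\begin{cases}C(1+t)^{1-2\gamma}&\text{in (a)},\\ C\log\bigl(3T_n/(1+t)\bigr)&\text{in (b)}.\end{cases}
\]
The last step follows by splitting the integral at $|y|=t/2$ and $|y|=2t$. Now use $\tr R^3=\sum_{i,j}R_{ij}(R^2)_{ij}$ and $\tr R^4=\sum_{i,j}(R^2)_{ij}^2$. In case (a),
\[
\Delta_n^3\tr R^3\le CT_n\int_0^{T_n}(1+t)^{1-3\gamma}dt,\qquad
\Delta_n^4\tr R^4\le CT_n\int_0^{T_n}(1+t)^{2-4\gamma}dt,
\]
while $\Delta_n^2\tr R^2\asymp T_n$. Hence $\kappa_3=O(\eta_n)$ and $\kappa_4=O(\zeta_n)$. In case (b), $\Delta_n^p\tr R^p=O(T_n^{p/2})$ for $p=3,4$, while $\Delta_n^2\tr R^2\asymp T_n\log T_n$. Theorem \ref{main}(ii) gives all the upper bounds.

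Under the additional hypothesis in (a), the largest eigenvalue of $R$ is at least $n^{-1}\sum_{i,j}R_{ij}\ge cT_n^{1-\gamma}/\Delta_n$ for large $n$. Thus $\kappa_3\ge c\eta_n$, and Theorem \ref{main}(iii) applies.
\end{proof}

\begin{remark}
We always have $\eta_n=O(\psi_n)$ and $\eta_n=o(T_n^{-1/4}+\psi_n)$. In addition, $\eta_n=o(\psi_n)$ if $\gamma<\frac34$ or $n\Delta_n^3\to\infty$.

Under long memory, this gain requires the change of normalization. Lemma \ref{edge} with $U=0$ shows that $V_n(X)/\sigma_n$ is within $C\kappa_3$ of $\N$ in all three distances. Together with $|\sigma_n^2-\sigma^2|\le C\psi_n$ from \cite[Lemma 3.3]{EC}, this recovers \eqref{old} without the term $T_n^{-1/4}$. Now assume the hypotheses of \eqref{old}, with $\rho(t)\sim ct^{-\gamma}$, $\gamma<\frac34$ and $\Delta_n=o(T_n^{1-2\gamma})$. Since $\rho^2$ has bounded variation,
\[
\sigma_n^2\le2\int_{-T_n}^{T_n}\rho^2+C\Delta_n\le\sigma^2-cT_n^{1-2\gamma}.
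\]
The triangle inequality then gives $d_{Kol}(V_n(X)/\sigma,\N)\ge cT_n^{1-2\gamma}$ for large $n$. So dividing by $\widehat\sigma_n$ is strictly more accurate than dividing by the true $\sigma$.
\end{remark}

\begin{remark}
The condition $\kappa_3\to0$ is equivalent to the CLT for $V_n(Z)/\sigma_n$; see \cite{NV}, or combine Lemma \ref{elem} with the fourth moment theorem. We claim no lower bound for $d_W$ or $\mathcal E_n$, nor for $Y=X$ when $\kappa_3\asymp T_n^{-1/2}$.

At $\gamma=\frac23$ and $\gamma=\frac34$, the cumulant bounds of \cite{EC} contain $\log^2T_n$ and $\log^3T_n$. The single logarithms in \eqref{rates} come from estimating the convolution directly. The same computation shows that the corresponding powers in \cite[Proposition 4.2]{NP15}, for $q=2$, hold only as upper bounds.
\end{remark}

\subsection{Berry--Esseen bounds for a studentized estimator of $f(\E(Z_0^2))$}

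Theorems 3.9 and 3.10 of \cite{EC} treat $f(v_n(X))$ in the Kolmogorov and Wasserstein distances, under global conditions on $f$. For a studentized bound in total variation, a local condition suffices.

\begin{theorem}\label{delta}
Let $Y\in\{Z,X\}$, and let $f$ be $C^2$, with $f'\ne0$, on a neighborhood of $\rho(0)$. Then
\[
d_{TV}\Bigl(\frac{\sqrt{T_n}\,\bigl(f(v_n(Y))-f(\rho(0))\bigr)}{f'(v_n(Y))\,\widehat\sigma_n(Y)},\N\Bigr)\le C\kappa_3,
\]
where $C$ depends only on $f,\rho(0),\theta,t_*$. The ratio may be defined arbitrarily when $v_n(Y)$ is outside this neighborhood.
\end{theorem}

\begin{proof}
Write $v_n=v_n(Y)$ and keep the notation of the proof of Theorem \ref{main}. For $v_n$ near $\rho(0)$, the ratio equals $S_n(Y)q(v_n)$, where
\[
q(v)=\frac1{f'(v)}\int_0^1f'\bigl(\rho(0)+z(v-\rho(0))\bigr)\,dz .
\]
This function is $C^1$ and $q(\rho(0))=1$. Extend it from a smaller neighborhood to a bounded $C^1$ function on $\R$ with bounded derivative. By Lemma \ref{elem},
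\[
\|v_n-\rho(0)\|_2=\sigma_nT_n^{-1/2}\|F+B\|_2\le C\kappa_3 .
\]
By Chebyshev's inequality and \eqref{bad}, the ratio equals $Sq(v_n)$ outside an event of probability at most $C\kappa_4$. By \eqref{nil} and hypercontractivity,
\[
\|q(v_n)-1\|_4+\|\partial(q(v_n))\|_4\le C\kappa_3,\qquad \|S\|_4+\|\partial S\|_4\le C .
\]
Lemma \ref{edge} therefore applies to $Sq(v_n)$, with remainder $\Xi+S(q(v_n)-1)$ and $\delta=C\kappa_3$.
\end{proof}

\section{Applications to Gaussian Ornstein--Uhlenbeck processes}\label{s4}

We return to the two examples of \cite{EC}. The same statistic $\widehat\sigma_n$ is used in both, for every Hurst index. For $z\ge0$, put
\[
\mathcal I_n(z)=\bigl[v_n(X)-z\widehat\sigma_n(X)T_n^{-1/2},\ v_n(X)+z\widehat\sigma_n(X)T_n^{-1/2}\bigr].
\]

\subsection{Fractional Ornstein--Uhlenbeck process of the first kind}

Let $B^H$ be a fractional Brownian motion, and let $dX_t=-\theta X_t\,dt+dB_t^H$ with $X_0=0$. Then $X_t=Z_t-e^{-\theta t}Z_0$, where $Z_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s^H$ has variance $H\Gamma(2H)\theta^{-2H}$. The drift estimator is $\widehat\theta_n=(H\Gamma(2H)/v_n(X))^{1/(2H)}$.

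\begin{theorem}
Let $0<H\le\frac34$. For large $n$,
\[
d_{TV}\Bigl(\frac{2Hv_n(X)\sqrt{T_n}\,(\widehat\theta_n-\theta)}{\widehat\theta_n\,\widehat\sigma_n(X)},\N\Bigr)\le C
\begin{cases}T_n^{-1/2}&H<\frac23,\\ T_n^{-1/2}\log T_n&H=\frac23,\\ T_n^{6H-9/2}&\frac23<H<\frac34,\\ (\log T_n)^{-3/2}&H=\frac34.\end{cases}
\]
The confidence interval $\mathcal J_n(z)=\{a>0:H\Gamma(2H)a^{-2H}\in\mathcal I_n(z)\}$ satisfies
\[
\sup_{z\ge0}\bigl|\PP(\theta\in\mathcal J_n(z))-\PP(|\N|\le z)\bigr|\le C
\begin{cases}T_n^{-1}&H<\frac58,\\ T_n^{-1}\log T_n&H=\frac58,\\ T_n^{8H-6}&\frac58<H<\frac34,\\ (\log T_n)^{-2}&H=\frac34.\end{cases}
\]
\end{theorem}

\begin{proof}
By \cite[Theorem 2.3]{CKM}, $\rho(t)\sim H(2H-1)\theta^{-2}t^{2H-2}$ for $H\ne\frac12$. For $H=\frac12$ the decay is exponential. Thus Corollary \ref{decay}, and the cumulant bounds in its proof, apply with $\gamma=2-2H$. The first claim follows from Theorem \ref{delta} and the symmetry of $\N$, because $f(v)=(H\Gamma(2H)/v)^{1/(2H)}$ satisfies $f'(v)=-f(v)/(2Hv)$. For the second, note that $\theta\in\mathcal J_n(z)$ exactly when $|S_n(X)|\le z$.
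\end{proof}

\begin{remark}
The bound of \cite[Theorem 4.1]{EC} is $\Delta_n+T_n^{-1/2}+T_n^{4H-3}$, for $H<\frac34$. After studentization, the rate $T_n^{-1/2}$ extends from $H\le\frac58$ to $H<\frac23$, and it holds in total variation for every mesh $\Delta_n\le1$.
\end{remark}

\subsection{Fractional Ornstein--Uhlenbeck process of the second kind}

Let $\frac12<H<1$, $\mu>0$ and $a_t=He^{t/H}$. Let $dX_t=-\mu X_t\,dt+e^{-t}dB^H_{a_t}$ with $X_0=0$. Then $X_t=Z_t-e^{-\mu t}Z_0$, where $Z$ is stationary Gaussian with exponentially decaying covariance \cite{KS}. Its variance is $g_H(\mu)$, where $g_H$ is an explicit smooth function with $g_H'<0$ \cite[Section 4.2]{EC}. Put $\widehat\mu_n=g_H^{-1}(v_n(X))$.

\begin{theorem}
For large $n$,
\[
d_{TV}\Bigl(\frac{|g_H'(\widehat\mu_n)|\sqrt{T_n}\,(\widehat\mu_n-\mu)}{\widehat\sigma_n(X)},\N\Bigr)\le\frac C{\sqrt{T_n}},\qquad
\sup_{z\ge0}\bigl|\PP\bigl(\mu\in g_H^{-1}(\mathcal I_n(z))\bigr)-\PP(|\N|\le z)\bigr|\le\frac C{T_n}.
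\]
\end{theorem}

\begin{proof}
The proof of Corollary \ref{decay}, with any $\gamma>\frac34$, gives $\kappa_3=O(T_n^{-1/2})$ and $\kappa_4=O(T_n^{-1})$. Apply Theorem \ref{delta} with $f=g_H^{-1}$, and Theorem \ref{main}(ii).
\end{proof}

\begin{remark}
The bound of \cite[Theorem 4.4]{EC} is $\Delta_n+T_n^{-1/2}$, in the Kolmogorov and Wasserstein distances, and its normalization depends on the unknown $\mu$.
\end{remark}

\end{document}
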